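\documentclass[12pt]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\n}{\mathbf{n}}
\def\eps{\varepsilon}
\def\d{{\rm d}}

\title[On the cube-root law for the last error]{On the cube-root law for the last error \\ of a sequence of estimator functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\hat\theta_n$ be an efficient estimator of a real or function-valued parameter, based on iid data and obeying a sequential functional central limit theorem. Let $N_\eps$ be the last time an estimator sequence errs by more than $\eps$ in the supremum norm. We determine how much earlier this last error can be made to come by giving up a small fraction $\eta$ of efficiency. Consider all sequences that are regular jointly with $\hat\theta_n$ and have, in each coordinate, at most $1+\eta$ times its asymptotic mean squared error. For a fixed distribution and a fixed $y>0$, the best limiting value of $P(\eps^2N_\eps<y)$ exceeds that of $\hat\theta_n$ by $\{\Theta(y)+o(1)\}\eta^{1/3}$ as $\eta\to0$. The constant is positive, and we identify it as an integral over Brownian excursions. No asymptotically normal competitor in this class reaches the order $\eta^{1/3}$. The order is reached, without knowledge of the distribution, by winsorising $\hat\theta_n$ within the range of its own recent values. If the estimator may depend on $\eps$, and two scale constants can be bounded or estimated, a variant improves strictly on $\hat\theta_n$ for all $y$ at once. The results cover the empirical distribution function and the Nelson--Aalen estimator.
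\end{abstract}

\maketitle

\section{Introduction and summary}

Let $X_1,X_2,\ldots$ be independent with distribution $P$, and let $\theta=\phi(P)$ be an element of $l^\infty(\mathcal E)$, the space of bounded functions on a set $\mathcal E$ with the supremum norm. A real parameter corresponds to a one-point set. For a sequence $T=(T_n)$ of estimators, put
\[
N_\eps(T)=\sup\{n:\|T_n-\theta\|>\eps\}.
\]
Then $\eps^2N_\eps(T)<y$ precisely when the bands $T_n\pm\eps$ cover $\theta$ for all $n\ge y/\eps^2$.

The study of this variable began with Bahadur \cite{bahadur} and Robbins, Siegmund and Wendel \cite{rsw}. It was continued for classes of statistical estimators by Stute \cite{stute} and Hjort and Fenstad \cite{hf}. Gr\o nneberg and Hjort \cite{gh} treated estimators $\hat\theta_n$ close to Hadamard-differentiable functionals of the empirical distribution, and found that
\[
P\{\eps^2N_\eps(\hat\theta)<y\}\to p(y):=P\Big(\sup_{v\le1}\|B_v\|^2\le y\Big)
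\]
for a function-valued Brownian motion $B$. They used this limit to build sequential confidence sets and to measure relative efficiency.

A criterion for comparing estimators raises the question of how well one can do. Hjort and Fenstad \cite[Section 2, Remark (iii)]{hf} state that under traditional regularity conditions no sequence enters a neighbourhood for good stochastically faster than maximum likelihood. Their Section 4 makes a corresponding claim for the empirical distribution function. Among regular competitors that behave like iid averages, such optimality follows from the comparison of covariances. But $T_n$ may also use the order in which the data arrived, and for such competitors the answer is different.

Suppose that $T$ is regular, in the sense of Section \ref{sec:limit}, and that its asymptotic mean squared error exceeds that of an efficient $\hat\theta_n$ by at most a fraction $\eta$ in each coordinate. Theorem \ref{thm:main} shows that, for given $P$ and $y$, the best attainable limiting coverage is
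\begin{equation}\label{eq:intro}
p(y)+\Theta(y)\,\eta^{1/3}+o(\eta^{1/3}),\qquad \eta\to0,
\end{equation}
and gives a formula for $\Theta(y)\in(0,\infty)$. The exponent is the same for all functionals, of finite or infinite dimension. Thus an efficient sequence cannot improve on $p(y)$, while a small loss of efficiency buys a gain of much larger order. Asymptotically normal competitors, such as linear averages of earlier estimates, gain at most $\eta^{1/2-o(1)}$.

The exponent has a simple explanation. An error that only just exceeds the tolerance is committed when the estimate is at a record relative to its recent past. The estimate is within $h$ standard errors of such a record for a fraction of the time of order $h$. Holding it back by $h$ at these times only therefore costs $h\cdot h^2$ in mean squared error, and gains order $h$ in coverage.

As a concrete example, let $L_n(e)$ and $U_n(e)$ be the smallest and the largest of the values $\hat\theta_j(e)$ for $n/2\le j\le n$. For $0\le\delta\le1/2$ define, coordinate by coordinate,
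\begin{equation}\label{eq:winsor}
T_n^\delta=\operatorname{median}\big\{L_n+\delta(U_n-L_n),\ \hat\theta_n,\ U_n-\delta(U_n-L_n)\big\}.
\end{equation}
Section \ref{sec:seq} shows that this sequence loses at most $3.61\,\delta^3$ in efficiency, and that for fixed $y$ and small $\delta$ it gains order $\delta$ in coverage. If $\delta$ may depend on $n\eps^2$, and bounds on two scale constants are available, the limiting coverage can be made strictly larger than $p(y)$ for every $y$. Section \ref{sec:further} shows that for a real parameter no regular sequence free of $\eps$ can do this. It also treats the empirical distribution function and the Nelson--Aalen estimator.

Lower bounds for time-uniform estimation are given by Kirichenko and Gr\"unwald \cite{kg} and Duchi and Haque \cite{dh}. They concern iterated-logarithm rates up to constant factors, and so do not distinguish between the sequences compared here. The roughness of Brownian motion at its maximum, which we exploit, also underlies the corrections for discrete monitoring \cite{agp}. Lifshits and Setterqvist \cite{ls} study the adapted pursuit of a Brownian path under a different cost. Our upper bound in \eqref{eq:intro} combines H\'ajek's convolution theorem \cite{hajek} with a first passage argument of the L\'evy--Ottaviani type, run backwards in the sample size and at all levels at once.

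\section{Limit theorems}\label{sec:limit}

Our assumptions are the following.
\begin{enumerate}
\item (\emph{Probability structure}) The observations are iid from $P$, a member of a model $\mathcal P$, and $\phi$ maps $\mathcal P$ into $l^\infty(\mathcal E)$. Estimators take values in $l^\infty(\mathcal E)$, and each coordinate of the $n$th estimator is a measurable function of $X_1,\ldots,X_n$.
\item (\emph{Limit structure}) Write $Z_n(g)=n^{-1/2}\sum_{i\le n}g(X_i)$. There are mean zero functions $\psi_e\in L_2(P)$, not all zero, such that $\sqrt n(\hat\theta_n-\theta)(e)=Z_n(\psi_e)+o_P(1)$ for each $e$. For every $V<\infty$, the process
\[
B^\eps_v=\eps^{-1}(\hat\theta_{n(v)}-\theta),\qquad n(v)=\lceil1/(\eps^2v)\rceil,
\]
converges weakly in $l^\infty((0,V]\times\mathcal E)$ to a tight limit $B$ as $\eps\to0^+$.
\item (\emph{Efficiency structure}) For each $g$ in the linear span of the $\psi_e$ there are $P_{n,g}\in\mathcal P$, with $P_{n,0}=P$, such that
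\[
\int\big[\sqrt n(\d P_{n,g}^{1/2}-\d P^{1/2})-\tfrac12g\,\d P^{1/2}\big]^2\to0,
\]
and $\theta_{n,g}=\phi(P_{n,g})$ satisfies $\sqrt n(\theta_{n,g}-\theta)(e)\to P\psi_eg$ for each $e$.
\end{enumerate}
For a Hadamard-differentiable functional whose derivative is given by influence functions, assumption 2 is Lemma 1 of \cite{gh} with time inverted. Assumption 3 says that $\hat\theta_n$ is efficient, as such functionals are in the nonparametric model \cite[Chapter 25]{vdv}. Both hold for maximum likelihood in smooth parametric models; see \cite[Section 3]{hf} for assumption 2.

We call $T$ \emph{regular} if, for all $l\ge0$, all $e,e_1,\ldots,e_l\in\mathcal E$ and all $t_1,\ldots,t_l\in(0,1]$, the vector
\begin{equation}\label{eq:regular}
\sqrt n\Big((T_n-\theta_{n,g})(e),\ \big((\hat\theta_{\lceil nt_i\rceil}-\theta_{n,g})(e_i)\big)_{i\le l}\Big)
\end{equation}
has a limit law under $P_{n,g}$ that does not depend on $g$. The case $l=0$ is H\'ajek's condition, and we impose it jointly with the earlier values of $\hat\theta$. The \emph{efficiency loss} $\eta(T)$ is the least $\eta\ge0$ such that, for every $e$, the limit law of $\sqrt n(T_n-\theta)(e)$ has second moment at most $(1+\eta)P\psi_e^2$. Let $\mathcal R_\eta$ be the class of regular $T$ with $\eta(T)\le\eta$, and put
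\[
\overline p(T,y)=\limsup_{\eps\to0}P^*\{\eps^2N_\eps(T)<y\},\qquad
\underline p(T,y)=\liminf_{\eps\to0}P_*\{\eps^2N_\eps(T)<y\}.
\]
Throughout, $V=1/y$, so that the sample sizes $n\ge y/\eps^2$ are the $n(v)$ with $v\le V$.

It is convenient to index $B$ by influence functions. Let $\K$ be the closure of $\{0\}\cup\{\pm\psi_e\}$ in $L_2(P)$, whose norm we write $|\cdot|$. Tightness implies that $\K$ is compact, and that $B_v(e)=B_v(\psi_e)$ for a continuous centred Gaussian process with
\[
\E B_u(k)B_v(k')=(u\wedge v)\langle k,k'\rangle .
\]
This is a Brownian motion in the closure $\mathbb B\subset C(\K)$ of the functions $\langle\cdot,g\rangle$, and $\|f\|=\max_kf(k)$ on $\mathbb B$. Paths in $\mathbb B$ are given the topology of locally uniform convergence. Write
\[
\sigma=\max_{k\in\K}|k|,\qquad M_v=\max_{u\le v}\|B_u\|,\qquad \omega^v_u=v^{-1/2}(B_{v(1+u)}-B_v).
\]
The path $\omega^v$ is a copy of $B$ independent of $\mathcal F_v=\sigma(B_u:u\le v)$. It is the limit of the observable path $\omega_n(u)=\sqrt n(\hat\theta_{\lceil n/(1+u)\rceil}-\hat\theta_n)$ at $n=n(v)$.

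We use three facts about a centred Gaussian element $Y$ of a separable Banach space \cite{bogachev,borell}.
\begin{itemize}
\item[(G1)] If $\varphi$ is convex and continuous and $D$ is closed and convex, then $x\mapsto P\{\varphi(Y)\le x,\,Y\in D\}$ is log-concave.
\item[(G2)] Centred balls have positive probability. Translating such a ball by a vector of Cameron--Martin norm $t$ multiplies its probability by at least $e^{-t^2/2}$.
\item[(G3)] A supremum of coordinates with variances at most $s^2$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2s^2)}$. Moreover $\E\|Y\|^j\le C_j(\E\|Y\|)^j$ with absolute constants $C_j$.
\end{itemize}
In particular, for $F(x)=P(M_1\le x)$, the function $\log F$ is finite, negative and concave on $(0,\infty)$, and tends to zero. Hence $F$, and with it $p(y)=F(\sqrt y)=P(M_V<1)$, is bi-Lipschitz on compact subsets of $(0,\infty)$.

We now define the constant. Let $\n$ be It\^o's measure for the excursions of a standard Brownian motion below its running maximum, with the maximum as local time \cite[Chapter XII]{ry}. An excursion is negative on $(0,\zeta)$, and we continue it after its length $\zeta$ by an independent Brownian motion. We have $\n(\zeta>r)=\sqrt{2/(\pi r)}$. On $\{\zeta>r\}$, the law of the path up to time $r$ is absolutely continuous with respect to that of minus a three-dimensional Bessel process, and after time $r$ the path is a Brownian motion. For $k\ne0$ and a real path $\beta$, the path
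\begin{equation}\label{eq:replace}
B+\big(\beta-B(k)/|k|\big)\langle\cdot,k\rangle/|k|
\end{equation}
is $B$ with its component along $k$ replaced by $\beta$. It is a copy of $B$ when $\beta$ is an independent standard Brownian motion. Let $\n_k$ be its distribution when $\beta$ is governed by $\n$, independently of $B$.

Let $\rho$ be the first time that $\|B_v\|=1$, and put $\Xi=(\rho,B_\rho)$. Let $\kappa\in\K$ satisfy $B_\rho(\kappa)=1$, chosen as an odd Borel function of $B_\rho$. Let $H(\Xi)$ be the set of paths $\xi$ such that
\[
\|B_\rho+\sqrt\rho\,\xi_u\|\le1\quad\text{for }0\le u\le V/\rho-1,
\]
with $H(\Xi)$ empty when $\rho\ge V$. These are the continuations that do not leave the unit ball before time $V$. Fix a conditional distribution of $\Xi$ given $\kappa$ that respects the symmetry $B\mapsto-B$, and set
\begin{equation}\label{eq:theta}
\begin{gathered}
G(k,\xi)=P\{\xi\in H(\Xi)\mid\kappa=k\},\qquad J(k)=\int G(k,\xi)^{3/2}\,\n_k(\d\xi),\\
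\Theta(y)=(3/2)^{1/3}\,\E\big[J(\kappa)^{2/3}\big].
\end{gathered}
\end{equation}

Four lemmas precede the theorem. The first two carry its statistical content. Let $\K_0=\{\pm\psi_e:e\in\mathcal E_0\}$ be countable and dense in $\K\setminus\{0\}$, with the listed elements distinct and non-zero.

\begin{lemma}\label{lem:rep}
Let $T\in\mathcal R_\eta$, under assumptions 1--3. There is a probability space carrying $B$, an event $A$ with $P(A)\ge\overline p(T,y)$, and variables $d_v(k)=-d_v(-k)$ for rational $v>0$ and $k\in\K_0$, with the following properties.
\begin{enumerate}
\item[(a)] On $A$ we have $B_v(k)+\sqrt v\,|k|\,d_v(k)\le1$ whenever $v\le V$.
\item[(b)] The pair $(d_v(k),\omega^v)$ is independent of $\mathcal F_v$, its law $\nu_k$ does not depend on $v$, and $\E d_v(k)^2\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We follow the characteristic function proof of the convolution theorem \cite[Section 2.3]{bkrw}. Let $(Y,Z)$ be a subsequential joint limit under $P$ of the vector \eqref{eq:regular} and finitely many $Z_n(g)$, including those for the components of $\psi=(\psi_e,\psi_{e_1},\ldots,\psi_{e_l})$. Regularity and Le Cam's third lemma give
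\[
\E\exp\{it'Y+Z(g)-\tfrac12Pg^2\}=\exp(it'P\psi g)\,\E\exp(it'Y).
\]
Both sides are entire in the coefficients of $g$. Substituting $i(g-t'\psi)$ for $g$ yields
\[
\E\exp\{it'(Y-Z(\psi))+iZ(g)\}=\exp\{-\tfrac12Pg^2\}\exp\{\tfrac12P(t'\psi)^2\}\,\E\exp(it'Y).
\]
Hence $\sqrt n(T_n-\hat\theta_n)(e)$ and any finitely many values of $\omega_n$ have a joint limit law, and are asymptotically independent of the $Z_n(g)$. By this independence, the limit of the first variable has second moment at most $\eta|\psi_e|^2$.

Put $d^\eps_v(\pm\psi_e)=\pm\sqrt n(T_n-\hat\theta_n)(e)/|\psi_e|$ at $n=n(v)$. Let $A_\eps$ be the event that $|(T_n-\theta)(e)|\le\eps$ for all $n\ge y/\eps^2$ and $e\in\mathcal E_0$. Take a sequence of $\eps$ along which $P(A_\eps)$ tends to its upper limit and the countable family $(1_{A_\eps},B_v^\eps(e),d_v^\eps(k))$ converges in law. Property (a) is a closed condition and passes to the limit. For $u\le v$, the variable $B^\eps_u(e)$ is, up to $o_P(1)$, a multiple of $Z_{n(v)}(\psi_e)$ plus a function of the observations after $n(v)$. This gives (b).
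\end{proof}

For $0<z<1$, let $\rho_z$ be the first time that $\|B_v\|=1/(1-z)$. By scaling,
\[
\Xi_z=\big((1-z)^2\rho_z,\ (1-z)B_{\rho_z}\big)
\]
has the law of $\Xi$. Put $c=\sqrt\rho\,|\kappa|$, and let $\kappa_z$ and $c_z$ be the values of $\kappa$ and $c$ at $\Xi_z$. We measure the overshoot by $\Gamma=(1-1/M_V)_+$, so that $\Gamma>z$ implies $\rho_z<V$.

\begin{lemma}\label{lem:passage}
In the setting of Lemma \ref{lem:rep}, let $W(\Xi,\omega)\ge0$ be measurable, and continuous in $\omega$. Suppose that $\lambda$ is even and that, for almost every $k$, we have $\E[W(\Xi,\omega)\mid\kappa=k]\le\lambda(k)$ for all fixed paths $\omega$. Then
\begin{equation}\label{eq:passage}
\E\Big[1_A\int_0^\Gamma\frac{2z}{c_z^2}\,W(\Xi_z,\omega^{\rho_z})\,\d z\Big]\le\frac\eta2\,\E\lambda(\kappa).
\end{equation}
In particular $\E[1_A\Gamma^2]\le\eta\sigma^2V/2$, and for $0<z<1$,
\begin{equation}\label{eq:crude}
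\overline p(T,y)\le p\big(y/(1-z)^2\big)+\frac{\eta\sigma^2}{2yz^2}.
\end{equation}
\end{lemma}

\begin{proof}
Choose odd Borel maps $\pi_j:\K\setminus\{0\}\to\K_0$ with $\pi_jk\to k$, and let $v_j$ be the first multiple of $1/j$ after $\rho_z$. On $A\cap\{\Gamma>z\}$, property (a) and the continuity of $B$ give
\[
\liminf_{j\to\infty}\{-d_{v_j}(\pi_j\kappa_z)\}\ge z/c_z.
\]
Fix $a\in(0,1)$. By Fatou's lemma, the left side of \eqref{eq:passage} is at most the lower limit of
\[
\int_0^1\E\Big[\frac{2z}{c_z^2}\,W(\Xi_z,\omega^{v_j})\,1\{-d_{v_j}(\pi_j\kappa_z)>az/c_z\}\Big]\d z.
\]
Here $v_j$ is a stopping time with countably many values, and $\Xi_z$ is known at that time. By (b), the conditional law of $(d_{v_j}(\pi_j\kappa_z),\omega^{v_j})$ given $\Xi_z$ is therefore $\nu_{\pi_j\kappa_z}$. We may now replace $\Xi_z$ by $\Xi$ and integrate over $z$ first. This bounds the display by
\[
a^{-2}\,\E\int d_-^2\,W(\Xi,\omega)\,\d\nu_{\pi_j\kappa}(d,\omega)\le a^{-2}\,\E\Big[\lambda(\kappa)\int d_-^2\,\d\nu_{\pi_j\kappa}\Big].
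\]
Changing the sign of $\kappa$ preserves its law and interchanges $d_-$ and $d_+$. The last expression is thus at most $a^{-2}\eta\,\E\lambda(\kappa)/2$, and we let $a\to1$.

The choice $W=c^21\{\rho<V\}$, $\lambda=\sigma^2V$ gives the bound on $\E[1_A\Gamma^2]$. Then \eqref{eq:crude} follows from $P(A)\le P(\Gamma\le z)+z^{-2}\E[1_A\Gamma^2]$.
\end{proof}

The next two lemmas describe Brownian paths near the boundary of the unit ball.

\begin{lemma}\label{lem:boundary}
(i) For each $V_0$ there is a constant $C$ such that
\[
P(M_V\le1+h,\ \|B_V\|\ge1-h)\le Ch^{3/2}\qquad(0<h<1,\ V\le V_0).
\]
If $V_0\le(4\E M_1)^{-2}$, the constant is absolute.

(ii) For fixed $V$, the variables $|\kappa|^{-1}(V'-\rho)^{-1/2}1\{\rho<V'\}$, $V/2\le V'\le V$, are bounded in $L_{3/2}$.
\end{lemma}

\begin{proof}
(i) It suffices to treat $h\le h_0$ for some $h_0\le1/2$. Let $s=h^{1/4}/\sqrt V$. We can choose $h_0$ so that $\E\max_{|k|\le s}B_V(k)\le1/4$. This is automatic if $\sqrt V\,\E M_1\le1/4$. Otherwise $s\le4h^{1/4}\E M_1$, and we use the continuity of $B$ at $k=0$. By (G3), this maximum reaches $1/2$ with probability at most $\exp(-h^{-1/2}/32)$.

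On the rest of the event in (i), a maximiser $k$ of $B_V$ has $|k|>s$. Put $t=h^{3/2}$. The increment of $B(k)$ over $[V,V(1+t)]$ has standard deviation at least $h$, so it exceeds $2h$ with conditional probability at least $1-\Phi(2)$, where $\Phi$ is the normal distribution function. The probability of this part of the event is therefore at most an absolute constant times
\[
P(M_V\le1+h<M_{V(1+t)})=F(x)-F(x'),\qquad x=\frac{1+h}{\sqrt V},\quad x'=\frac x{\sqrt{1+t}}.
\]
Since $x-x'\le xt/2$ and $x'\ge3x/4$, concavity of $\log F$ gives
\[
F(x)-F(x')\le\log F(x)-\log F(x')\le-2t\log F(x/2).
\]
Finally $F(x/2)\ge F(1/(2\sqrt{V_0}))$, which by Markov's inequality is at least $1/2$ when $V_0\le(4\E M_1)^{-2}$.

(ii) Since $P(\rho>v)=F(v^{-1/2})$, the variable $\rho$ has a locally bounded density on $(0,\infty)$. By (G3), $P(\rho\le V,|\kappa|\le s)\le\exp\{-1/(8Vs^2)\}$ for small $s$, so $|\kappa|^{-1}1\{\rho\le V\}$ has all moments. Now apply H\"older's inequality.
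\end{proof}

\begin{lemma}\label{lem:exc}
Fix $k\ne0$ and $r>0$. Let $\gamma_r=\max_{u\le r}B_u(k)/|k|$, and let $\tau_s$ be the first time that $B(k)=s|k|$. For a path $\xi$, put
\[
\xi^{h,s}_u=hB_{(u/h^2)\wedge\tau_s}+\xi_{(u-h^2\tau_s)_+}.
\]
Then for measurable $\varphi\ge0$ and $h>0$,
\begin{equation}\label{eq:lastexit}
\E\varphi(\gamma_r/h,B)=h\int_0^\infty\E\int1\{h^2\tau_s<r<h^2\tau_s+\zeta\}\,\varphi(s,\xi^{h,s})\,\n_k(\d\xi)\,\d s.
\end{equation}
As $h\to0$, the measures $h^{-1}P\{(\gamma_r/h,B)\in\cdot\,\}$, restricted to any bounded range $0\le s\le s_1$, converge weakly to $\d s\otimes\n_k(\,\cdot\,;\zeta>r)$. This remains true if $k$ varies with $h$ and has a non-zero limit.
\end{lemma}

\begin{proof}
Apply the master formula of excursion theory \cite[Proposition XII.1.10]{ry} to the excursion of $B(k)/|k|$ below its maximum that straddles $r$. Write the level of this excursion as $hs$, and rescale the path before it. The component of $B$ orthogonal to $k$ is an independent Brownian motion and can be split at the same time. This gives \eqref{eq:lastexit}.

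Since $\xi^{h,s}\to\xi$, Fatou's lemma gives the portmanteau inequality for open sets. The total masses converge, because $h^{-1}P(\gamma_r\le hs_1)\to s_1\sqrt{2/(\pi r)}$. The last claim follows from the one-dimensional case and the joint continuity of \eqref{eq:replace} in $(k,\beta,B)$.
\end{proof}

\begin{theorem}\label{thm:main}
Under assumptions 1--3, fix $y>0$. The constant $\Theta(y)$ of \eqref{eq:theta} is positive and finite, and
\[
\lim_{\eta\to0^+}\frac{\sup_{T\in\mathcal R_\eta}\overline p(T,y)-p(y)}{\eta^{1/3}}
=\lim_{\eta\to0^+}\frac{\sup_{T\in\mathcal R_\eta}\underline p(T,y)-p(y)}{\eta^{1/3}}=\Theta(y).
\]
\end{theorem}

\begin{proof}
Write $r_0=V/\rho-1$. Up to an $\n_\kappa$-null set, $H(\Xi)\subset\{\zeta\ge r_0\}$. Since $G\le1$, Lemma \ref{lem:boundary}(ii) gives
\begin{equation}\label{eq:finite}
\E J(\kappa)\le\E\,\n_\kappa(H(\Xi))\le\E[r_0^{-1/2};\rho<V]<\infty.
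\end{equation}
Thus $\Theta(y)$ is finite. Positivity follows from the upper bound below together with Theorem \ref{thm:winsor}, whose proof does not use the present theorem.

\smallskip
\emph{The upper bound.} Let $h=\eta^{1/3}$ and $T\in\mathcal R_\eta$. Fix $K<\infty$, and fix $W$ and $\lambda$ as in Lemma \ref{lem:passage}. On $\{\Gamma>0\}$ we have $1=\int_0^\Gamma2z\Gamma^{-2}\d z$. Insert in this integral the inequality $1\le t_z+(1-t_z)_+$, where
\[
t_z=\Gamma^2W(\Xi_z,\omega^{\rho_z})/(hc_z)^2.
\]
Apply \eqref{eq:passage} to the term $t_z$, and use the bound on $\E[1_A\Gamma^2]$ for the event $\{\Gamma>Kh\}$. With $z=hx$, this gives
\begin{equation}\label{eq:dual}
\frac{P(A)-p(y)}h\le\frac{\sigma^2V}{2K^2}+\frac12\E\lambda(\kappa)+\int_0^K\E\Psi_h(x,\Xi)\,\d x,
\end{equation}
where
\[
\Psi_h(x,\Xi_z)=\E\big[1\{z<\Gamma\le Kh\}\,2z\Gamma^{-2}(1-t_z)_+\bigm|\Xi_z\big].
\]
The right side of \eqref{eq:dual} does not involve $T$.

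Condition on $\Xi_z=(\rho,f)$. Then $\omega=\omega^{\rho_z}$ is a copy of $B$. Put $r_z=(1-z)^2V/\rho-1$. If $r_z\le0$ then $\Psi_h=0$, and otherwise
\[
(1-z)M_V=\max_{u\le r_z}\|f+\sqrt\rho\,\omega_u\|\ge1+chs,\qquad s=h^{-1}\max_{u\le r_z}\omega_u(\kappa)/|\kappa|.
\]
Consequently $\Gamma\ge h(x+cs)/(1+chs)$. On $\{\Gamma\le Kh\}$ we also have $1+chs\le M_V\le1/(1-Kh)$. For fixed $a\in(0,1)$ and small $h$, it follows that $\Gamma\ge ah(x+cs)$. The variable averaged in $\Psi_h$ is then at most $h^{-1}\varphi(s,\omega)$, where
\[
\varphi(s,\omega)=\frac{2x}{a^2(x+cs)^2}\Big(1-\frac{a^2(x+cs)^2\,W(\Xi,\omega)}{c^2}\Big)_+ .
\]
The density of $s$ is at most $h/\sqrt{r_z}$, so $\Psi_h\le2/(a^2c\sqrt{r_z})$. By Lemma \ref{lem:boundary}(ii), the functions $\Psi_h$ are uniformly integrable in $(x,\Xi)$.

Now fix $x>0$ and $\Xi$ with $\rho<V$, and take $r'\in(0,r_0)$ and $\iota>0$. For small $h$, replacing $r_z$ by $r'$ in the definition of $s$ can only increase $\varphi$. The event $\{\Gamma\le Kh\}$ then implies the closed conditions $s\le K/(ac)$ and $\max_{u\le r'}\|f+\sqrt\rho\,\omega_u\|\le1+\iota$. Apply Lemma \ref{lem:exc}, and then let $\iota\downarrow0$ and $r'\uparrow r_0$. We obtain
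\[
\limsup_{h\to0}\Psi_h(x,\Xi)\le\int_{H(\Xi)}\int_0^\infty\varphi(s,\xi)\,\d s\,\n_\kappa(\d\xi).
\]
The integral of $\varphi$ over $x,s>0$ equals $\frac23a^{-3}W^{-1/2}$. Letting $a\to1$ and $K\to\infty$, we conclude that the upper limit of the first ratio in the theorem is at most
\begin{equation}\label{eq:dual2}
\frac12\E\lambda(\kappa)+\frac23\,\E\int_{H(\Xi)}W(\Xi,\xi)^{-1/2}\,\n_\kappa(\d\xi).
\end{equation}

It remains to choose $W$. The functions
\[
\chi_j(\Xi,\omega)=1\{\rho<V\}\Big(1-j\big[\max_{u\le r_0}\|B_\rho+\sqrt\rho\,\omega_u\|-1\big]\Big)_+
\]
are continuous in $\omega$ and decrease to the indicator of $H(\Xi)$. Put $G_j(k,\omega)=\E[\chi_j(\Xi,\omega)\mid\kappa=k]$ and
\[
\lambda(k)=\big(\tfrac23J(k)\big)^{2/3}+\iota,\qquad W(\Xi,\omega)=\frac{\lambda(\kappa)\,\chi_j(\Xi,\omega)}{G_j(\kappa,\omega)+1/j}.
\]
This pair satisfies the conditions of Lemma \ref{lem:passage}. By \eqref{eq:finite} and dominated convergence, \eqref{eq:dual2} tends as $j\to\infty$ to
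\[
\E\big[\tfrac12\lambda(\kappa)+\tfrac23\lambda(\kappa)^{-1/2}J(\kappa)\big]\le\Theta(y)+\iota/2.
\]
As $\iota>0$ is arbitrary, the upper bound follows.

\smallskip
\emph{The lower bound: construction.} Fix $r,\sigma_0>0$. Let $b(k,\omega)\in[0,\bar b]$ be a continuous function of $k$ and of finitely many values $\omega_{u_i}(\psi_{e_i})$, Lipschitz in these values uniformly in $k$. Suppose that $b=0$ for $|k|\le\sigma_0$, and that
\begin{equation}\label{eq:norm}
\int_{\zeta>r}b(k,\xi)^3\,\n_k(\d\xi)\le1\quad\text{for all }k\ne0.
\end{equation}
For $h>0$ define
\[
q(k,\omega)=\Big(h|k|\,b(k,\omega)-\max_{u\le r}\omega_u(k)\Big)_+
\]
and
\[
T_n(e)=\hat\theta_n(e)+n^{-1/2}\{q(-\psi_e,\omega_n)-q(\psi_e,\omega_n)\},
\]
where the coordinate $\pm\psi_e$ of $\omega_n$ means $\pm\omega_n(\cdot)(e)$.

By Le Cam's third lemma, passing to $P_{n,g}$ shifts the limit of $\sqrt n(\hat\theta_{\lceil nt\rceil}-\theta)(e)$ by $P\psi_eg$ for all $t\le1$. The shift cancels in $\omega_n$, so $T$ is regular. Lemma \ref{lem:exc} and the compactness of $\K$ show that, uniformly in $|k|\ge\sigma_0$,
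\[
\frac{\E q(k,B)^2}{h^3|k|^2}\to\int_{\zeta>r}\int_0^\infty(b(k,\xi)-s)_+^2\,\d s\,\n_k(\d\xi)\le\frac13 .
\]
Since the correction is asymptotically independent of $\sqrt n(\hat\theta_n-\theta)$, we get
\begin{equation}\label{eq:cost}
\eta(T)\le\tfrac23h^3\{1+o(1)\}.
\end{equation}
At $v=1/(n\eps^2)$, the error $\eps^{-1}(T_n-\theta)$ is obtained from $B^\eps$ by the Lipschitz map that sends $B$ to
\[
\tilde B_v(k)=B_v(k)-\sqrt v\,q(k,\omega^v)+\sqrt v\,q(-k,\omega^v).
\]
The portmanteau theorem gives $\underline p(T,y)\ge P(\max_{v\le V}\|\tilde B_v\|<1)$.

\smallskip
\emph{The lower bound: corrections in the wrong direction.} Let $C_0=2\sigma\bar b\sqrt V$, so that each correction $\sqrt v\,q$ is at most $C_0h/2$. Consider the event
\[
A_h=\{M_V\le1+C_0h,\ \ B_v(k)-\sqrt v\,q(k,\omega^v)<1\text{ for all }v\le V,\ k\in\K\}.
\]
Suppose that $A_h$ occurs and $\tilde B_v(k)\ge1$ for some $v\le V$. Then $q(-k,\omega^v)>0$. Hence $|k|\ge\sigma_0$, and $B(k)\ge1-C_0h$ throughout the window $[v,(1+r)v]$. There are three cases.

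If the window contains $V$, the probability is $O(h^{3/2})$ by Lemma \ref{lem:boundary}(i). If $v\le\sqrt h$, it is at most $P(M_{\sqrt h}\ge1/2)=o(h)$. Otherwise the window lies in $[0,V]$ and contains at least $rh^{-3/2}-2$ consecutive intervals $[ih^2,(i+1)h^2]$. Each of them starts with $\max_{|k|\ge\sigma_0}B(k)\ge1-C_0h$ and ends with $\|B\|\le1+C_0h$, which has conditional probability at most $\Phi(2C_0/\sigma_0)<1$. A union bound over the first index $i$ again gives $o(h)$. Thus
\begin{equation}\label{eq:Ah}
\underline p(T,y)\ge P(A_h)-o(h).
\end{equation}

\smallskip
\emph{The lower bound: the gain.} The event $A_h$ contains $\{\rho>V\}$, which has probability $p(y)$. On $\{\rho<V\}$ it is determined by $\Xi$ and the independent path $\omega^\rho$. Fix $\Xi=(\rho,f)$ with $\rho<V$.

We claim that for $\n_\kappa$-almost every $\xi\in H(\Xi)$, the function $Y_u(k)=f(k)+\sqrt\rho\,\xi_u(k)$ on $[0,r_0]\times\K$ equals $1$ only at $(0,\kappa)$. After any fixed positive time, $Y$ moves as a Brownian motion. If it then touches the unit sphere before $r_0$, it leaves the ball immediately, contrary to $\xi\in H(\Xi)$. A first touch at $r_0$ has measure zero, since by (G1) and (G2) the law of $\|f'+B_t\|$ has no atom at $1$ when $\|f'\|<1$. Suppose finally that $f(k')=1$ for some $k'\ne\kappa$. Elements of $\mathbb B$ are homogeneous, so $k'$ is not a multiple of $\kappa$. Then $\xi(k')$ is a multiple of $\xi(\kappa)$ plus an independent non-degenerate Brownian motion. By the Bessel description of $\n$, scaling and Blumenthal's zero-one law, $\xi(k')$ takes positive values immediately. In that case $\n_\kappa(H(\Xi))=0$, and the claim is proved.

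Take such a $\xi$ with $\zeta>r$, and take $s<b(\kappa,\xi)$. We show that $A_h$ occurs for all small $h$ when $\omega^\rho$ is the path $\xi^{h,s}$ of Lemma \ref{lem:exc}, built with $k=\kappa$ from a fixed realisation $B'$ of the Brownian motion. Every value of $f+\sqrt\rho\,\xi^{h,s}$ on $[0,r_0]$ has the form $Y_u+h\sqrt\rho\,B'_t$ with $u\le r_0$ and $t\le\tau_s$, and $B'_t(\kappa)\le s|\kappa|$. By the claim and compactness, the points $(v,k)$ with $v\le V$ and $B_v(k)\ge1$ converge uniformly to $(\rho,\kappa)$. It follows that
\[
M_V\le1+h\{cs+o(1)\}\le1+C_0h.
\]
At these points $\omega^v\to\xi$. On any part of the window $[v,(1+r)v]$ beyond $V$ we have $B(k)<1$ for small $h$, because $\zeta>r$. Therefore
\begin{align*}
B_v(k)-\sqrt v\,q(k,\omega^v)&\le\max_{[v,(1+r)v]}B(k)-h\sqrt v\,|k|\,b(k,\omega^v)\\
&\le1+hc\{s-b(\kappa,\xi)+o(1)\}<1,
\end{align*}
and $A_h$ occurs. Formula \eqref{eq:lastexit} with horizon $r_0$, and Fatou's lemma, now give
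\begin{equation}\label{eq:gain}
\liminf_{h\to0}\frac{P(A_h)-p(y)}h\ge\E\int_{\zeta>r}b(\kappa,\xi)\,G(\kappa,\xi)\,\n_\kappa(\d\xi).
\end{equation}

\smallskip
\emph{The lower bound: choice of $b$.} Let $b^*=G^{1/2}J^{-1/3}$, with $b^*=0$ where $J=0$. Then $\int(b^*)^3\d\n_k\le1$ and $\int b^*G\,\d\n_k=J(k)^{2/3}$. The measure $P(\kappa\in\d k)\,\n_k(\d\xi)$ is finite on $\{|k|\ge2\sigma_0,\ \zeta>r\}$. On this set we can approximate $b^*$ in $L_3$ by a function $b'$ that has all the required properties except perhaps \eqref{eq:norm}.

Let $\|\cdot\|_k$ be the norm of $L_3(\n_k;\zeta>r)$, and put $b=b'/\max(1,\|b'\|_k)$. The divisor is continuous in $k$ by \eqref{eq:replace}. So $b$ has all the required properties, and $\|b-b'\|_k\le\|b'-b^*\|_k$. Letting $r$ and $\sigma_0$ decrease, we bring the right side of \eqref{eq:gain} arbitrarily close to $\E J(\kappa)^{2/3}$. By \eqref{eq:cost} we may take $h=(3\eta/2)^{1/3}\{1-o(1)\}$, and \eqref{eq:Ah} completes the proof.
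\end{proof}

\begin{remark}
The sequences that approach $\Theta(y)$ depend on $y$ and on the covariances of the influence functions at $P$. The exact constant is in this sense a local bound. Inequality \eqref{eq:crude} uses a weight $W$ free of $\omega$, and so needs only the case $l=0$ of \eqref{eq:regular}. The exponent $1/3$ is therefore also sharp among all sequences that are regular in H\'ajek's sense.
\end{remark}

\begin{remark}
Asymptotically normal sequences cannot reach the order $\eta^{1/3}$. Use the weight $jz^{j-1}1\{\rho<V\}$ in place of $2zc^{-2}W$ in the proof of Lemma \ref{lem:passage}. This gives $\E[1_A\Gamma^j]\le(\sigma^2V)^{j/2}\sup_k\int|d|^j\d\nu_k$. If $T\in\mathcal R_\eta$ and each $\sqrt n(T_n-\theta)(e)$ has a normal limit, then $d$ is normal, and the bound is $O(\eta^{j/2})$. Arguing as for \eqref{eq:crude}, we find $\overline p(T,y)\le p(y)+O(\eta^{j/(2j+2)})$ for every $j$.
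\end{remark}

\begin{remark}
Every norm on $\mathbb R^d$ is a supremum of linear functionals, so the upper bounds apply to any such norm. Our constructions act on each functional separately, and need not produce a point of $\mathbb R^d$ unless the norm is the maximum norm. We make no claim that the exponent is attained for the Euclidean norm when $d\ge2$.
\end{remark}

\section{Sequential confidence sets}\label{sec:seq}

We turn to the sequence \eqref{eq:winsor}, which can be computed without knowing $P$. Allow the constant $\delta$ to be replaced by $\delta(1/(n\eps^2))$, for a function $\delta(\cdot)$ with values in $[0,1/2]$. The limiting error process is
\[
\tilde B_v=\operatorname{median}\{L_v+\delta(v)(U_v-L_v),\ B_v,\ U_v-\delta(v)(U_v-L_v)\},
\]
where $L_v$ and $U_v$ are the coordinatewise minimum and maximum of $B$ on $[v,2v]$. Put $S=\sup_{v\le V}\|\tilde B_v\|$. The map $B\mapsto\tilde B$ is Lipschitz, so
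\begin{equation}\label{eq:balance}
\underline p(T,y)-p(y)\ge P(S<1<M_V)-P(M_V<1\le S).
\end{equation}

\begin{lemma}\label{lem:winsor}
Let $I=[v_1,v_2]\subset(0,V]$ with $v_1<v_2<2v_1$. Suppose that $\delta(\cdot)\ge\underline\delta>0$ on $I$, and that $\delta(\cdot)\le\overline\delta<1$ on $(0,V]$. Then
\begin{align}
P(S<1<M_V)&\ge\tfrac13\,\underline\delta\,P(M_{2V}\le\tfrac14)^2\exp\{-9/(2\sigma^2|I|)\},\label{eq:wgain}\\
P(M_V<1\le S)&\le C\,\overline\delta^{\,4/3}.\label{eq:wloss}
\end{align}
The constant $C$ is uniform in $V\le V_0$, and is absolute if $V_0\le(4\E M_1)^{-2}$. The probability in \eqref{eq:wloss} is zero if $\delta(\cdot)$ vanishes on $(V/2,V]$.
\end{lemma}

\begin{proof}
Let $D$ be the event that $\|B_v\|\le1/2$ on $[0,2V]\setminus(v_1,v_2)$, and put $t=\underline\delta/3$. Suppose that $D$ occurs and $\max_I\|B\|\le1+t$. No window $[v,2v]$ lies inside $(v_1,v_2)$, so $L_v\le1/2$ and $U_v\le1+t$ for all $v\le V$. For $v\in I$ this gives
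\[
\tilde B_v(k)\le\{1-\delta(v)\}(1+t)+\delta(v)/2\le1-\underline\delta/6.
\]
For $v\notin I$ it gives $\tilde B_v\le\max\{B_v,(L_v+U_v)/2\}\le5/6$. Since $\tilde B_v$ is odd in $k$, we have $S<1$.

The left side of \eqref{eq:wgain} is thus at least $m(1+t)-m(1)$, where $m(x)=P(D,\ \max_I\|B\|\le x)$. By (G1), $m(1+t)\ge m(1)^{1-t}m(2)^t$, and therefore
\[
m(1+t)-m(1)\ge t\,m(1)\log\frac{m(2)}{m(1)}\ge t\,m(1)\{m(2)-m(1)\}.
\]
Clearly $m(1)\ge P(M_{2V}\le1/4)$. Take $k_0$ with $|k_0|=\sigma$, and let $f_v$ be $\langle\cdot,k_0\rangle/\sigma^2$ times the symmetric tent function on $I$ of height $3/2$. Its squared Cameron--Martin norm is $9/(\sigma^2|I|)$. If $B$ is within $1/4$ of $f$ on $[0,2V]$, then $D$ occurs and $1<\max_I\|B\|\le2$. So (G2) bounds $m(2)-m(1)$ from below, which gives \eqref{eq:wgain}.

For \eqref{eq:wloss}, suppose that $\tilde B_v(k)>M_V$ for some $v\le V$. Then $\delta(v)>0$ and $U_v(k)>M_V$, so $v>V/2$. This proves the last claim of the lemma. Moreover $\tilde B_v(k)$ equals the first entry of the median, and $V\in[v,2v]$. Hence
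\[
B_V(k)\ge L_v(k)\ge\tilde B_v(k)-2\overline\delta M_{2V}.
\]
The event in \eqref{eq:wloss} therefore implies $\|B_V\|\ge1-2\overline\delta M_{2V}$. By Markov's inequality with twelfth moments and (G3), $P(2M_{2V}>\overline\delta^{\,-1/9})\le C\overline\delta^{\,4/3}$. On the complement of this event, apply Lemma \ref{lem:boundary}(i) with $h=\overline\delta^{\,8/9}$.
\end{proof}

\subsection{One sequence for all widths}

\begin{theorem}\label{thm:winsor}
Under assumptions 1--3, the sequence $T^\delta$ of \eqref{eq:winsor} is regular, and $\eta(T^\delta)\le3.61\,\delta^3$. For each compact $\mathcal Y\subset(0,\infty)$ there are $c_0,\delta_0>0$, depending on $\mathcal Y$ and the law of $B$, such that
\[
\underline p(T^\delta,y)\ge p(y)+c_0\delta\qquad(y\in\mathcal Y,\ 0<\delta\le\delta_0).
\]
\end{theorem}

\begin{proof}
The coverage bound follows from \eqref{eq:balance} and Lemma \ref{lem:winsor} with $I=[2V/3,V]$. The difference $\sqrt n(T_n^\delta-\hat\theta_n)(e)$ is a continuous function of $\omega_n(\cdot)(e)$. The shift from Le Cam's third lemma cancels in $\omega_n$, so $T^\delta$ is regular.

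By symmetry, $\eta(T^\delta)=2\E(\delta R-U)_+^2$, where $U$ and $R$ are the maximum and the range of a standard Brownian motion on $[0,1]$. By scaling, this equals $\E(\delta R-U)_+^2$ computed at an independent exponential time with mean $2$. At such a time, the Laplace transform of the exit time from an interval gives
\[
P(U<u,\ R-U<w)=1-\frac{\cosh\{(u-w)/2\}}{\cosh\{(u+w)/2\}}.
\]
The density of $(U,R)$ at $(u,r)$, $0<u<r$, is therefore $\frac12\cosh(u-r/2)/\cosh^3(r/2)$. This is at most $\frac12\cosh^{-2}(r/2)$, and so
\[
\eta(T^\delta)\le\frac{\delta^3}6\int_0^\infty\frac{r^3\,\d r}{\cosh^2(r/2)}=3\delta^3\sum_{j\ge1}j^{-3}\le3.61\,\delta^3.\qedhere
\]
\end{proof}

For $0<\alpha<1$, let $y_\alpha(T)=\inf\{y:\underline p(T,y)\ge1-\alpha\}$. For small $\eps$, about $y_\alpha(T)/\eps^2$ observations are needed before the bands $T_n\pm\eps$ have simultaneous level $1-\alpha$.

\begin{corollary}\label{cor:size}
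Under assumptions 1--3, for each $\alpha$ there are $c_1,c_2>0$ such that for all small $\eta$,
\[
c_1\eta^{1/3}\le y_\alpha(\hat\theta)-\inf_{T\in\mathcal R_\eta}y_\alpha(T)\le c_2\eta^{1/3}.
\]
The saving $c_1\eta^{1/3}$ is achieved by $T^\delta$ with $\delta=(\eta/3.61)^{1/3}$.
\end{corollary}

\begin{proof}
Theorem \ref{thm:winsor}, and \eqref{eq:crude} with $z=\eta^{1/3}$, hold uniformly for $y$ near $y_\alpha(\hat\theta)$. There $p$ is bi-Lipschitz, and $\underline p(T,\cdot)$ is non-decreasing.
\end{proof}

\subsection{A prescribed width}

In a fixed-width problem $\eps$ is chosen in advance, and the estimator may use it. One can then improve on $\hat\theta_n$ at all confidence levels together. Given numbers $0<\sigma_1\le\sigma$ and $\mu\ge\E M_1$, put $v_0=1/(A_0\mu^2)$ and
\[
\delta(v)=\tfrac12\exp\{-A_0/(\sigma_1^2v)\}\,\min\{1,\ 10(v_0/v-1)_+\}.
\]
Let $T^{(\eps)}_n$ be given by \eqref{eq:winsor} with $\delta=\delta(1/(n\eps^2))$.

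\begin{theorem}\label{thm:dominate}
There is an absolute constant $A_0$ such that, under assumptions 1 and 2,
\[
\liminf_{\eps\to0}P_*\{\eps^2N_\eps(T^{(\eps)})<y\}>p(y)\quad\text{for every }y>0.
\]
The same holds if $\sigma_1$ and $\mu$ are statistics of the first $\lceil1/\eps\rceil$ observations that converge in probability to such numbers, and $\hat\theta_n$ is left unchanged until then.
\end{theorem}

\begin{proof}
Let $V'=\min(V,v_0)$, $x=1/(\sigma_1^2V')$ and $I=[V'/1.2,\,V'/1.1]$. Lemma \ref{lem:winsor} applies with $\underline\delta=\frac12e^{-1.2A_0x}$ and $\overline\delta=e^{-A_0x}$. If $V\ge2v_0$, the last term of \eqref{eq:balance} is zero and the first is positive.

Let $V<2v_0$ and $A_0\ge256$. Markov's inequality gives $P(M_{2V}\le1/4)\ge1/2$, and the constant in \eqref{eq:wloss} is absolute. We have $9/(2\sigma^2|I|)\le60x$. Also $x\ge A_0\mu^2/\sigma^2\ge1$, because $\E M_1\ge\sigma\sqrt{2/\pi}$. The right side of \eqref{eq:balance} is thus at least
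\[
\tfrac1{24}\exp\{-(1.2A_0+60)x\}-C\exp\{-\tfrac43A_0x\}.
\]
This is positive for all $x\ge1$ once $A_0$ is large enough.

The function $\delta(\cdot)$ depends continuously on $(\sigma_1,\mu)$ in the supremum norm, and $S$ is jointly continuous in $\delta(\cdot)$ and $B$. Slutsky's lemma gives the last claim.
\end{proof}

The improvement is not a case of superefficiency, since one procedure achieves it at every $P$ satisfying the assumptions. The theorem is qualitative, however, and the gain guaranteed by its proof is very small.

\section{Further applications}\label{sec:further}

\subsection{Real parameters}

When $\mathcal E$ is a single point, \eqref{eq:theta} reduces to $\Theta(y)=(3/2)^{1/3}(\int G^{3/2}\d\n)^{2/3}$, with
\[
G(\xi)=P\big\{\rho<V,\ -2\le\sigma\sqrt\rho\,\xi_u\le0\text{ for }u\le V/\rho-1\big\}.
\]
Here $\rho$ is the exit time from $(-1,1)$ of a Brownian motion with variance $\sigma^2$ per unit time. So $\Theta$ is a universal function of $y/\sigma^2$. Since $\E M_1=\sigma\sqrt{\pi/2}$, Theorem \ref{thm:dominate} needs only a consistent estimate of $\sigma$. In a smooth one-parameter model it therefore gives a single procedure that improves strictly on maximum likelihood at every parameter value and every $y$.

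The dependence on $\eps$ cannot be removed. Let $T$ be regular and free of $\eps$. If $\eta(T)=0$, then $\overline p(T,y)\le p(y)$ for all $y$, by \eqref{eq:crude}. Otherwise $\sqrt n(T_n-\theta)$ tends in law to $B_1+D$, with $D$ independent of $B_1$ and $P(D\ne0)>0$. By Fatou's lemma, $P(|B_1+D|>x)/P(|B_1|>x)\to\infty$ as $x\to\infty$. For large $y$, L\'evy's inequality then gives
\[
1-\overline p(T,y)\ge P(|B_1+D|>\sqrt y)>2P(|B_1|>\sqrt y)\ge1-p(y).
\]
Any gain at a fixed $y$ is paid for in the far tail.

It is also paid for in the number $Q_\eps$ of errors larger than $\eps$. Fatou's lemma gives
\[
\liminf_{\eps\to0}\eps^2\E Q_\eps(T)\ge\int_0^\infty P(|B_1+D|>\sqrt t)\,\d t=\{1+\eta(T)\}\sigma^2,
\]
whereas the limit variable of $\eps^2Q_\eps(\hat\theta)$ has mean $\sigma^2$. The last error and the number of errors, which rank iid averages alike \cite{hf}, thus favour different sequences.

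\subsection{Distribution functions and cumulative hazards}

Each entry of the median in \eqref{eq:winsor} is a continuous non-decreasing function of the values $\hat\theta_j(e)$, and lies between their minimum and maximum. Winsorising therefore turns empirical distribution functions into distribution functions, and Nelson--Aalen estimators into non-decreasing step functions.

For the empirical distribution function of a continuous distribution, $B$ is a Kiefer process. Here $\sigma=1/2$, and $\E M_1<2$ by L\'evy's inequality. The function $\Theta$ is distribution-free. With $\sigma_1=1/2$ and $\mu=2$, Theorem \ref{thm:dominate} gives one procedure whose last error is, in the limit, stochastically earlier than that of the empirical distribution function for every continuous distribution.

For the Nelson--Aalen estimator on $[0,\tau]$ in the nonparametric random censorship model, suppose that the cumulative hazard $\Lambda$ is continuous with $\Lambda(\tau)>0$, and that the observed time $Z$ has $P(Z\ge\tau)>0$. By \cite[Section 3.2]{gh}, $B$ is $\sigma$ times a time-changed Brownian sheet, with $\sigma^2=\int_0^\tau P(Z\ge t)^{-1}\d\Lambda(t)$. Again $\Theta$ is a universal function of $y/\sigma^2$, and L\'evy's inequality gives $\E M_1<3\sigma$. By Corollary \ref{cor:size}, sequential bands of the kind proposed in \cite{gh} can start earlier when centred at $T_n^\delta$ with $\delta$ small, and the saving has the best possible order for the efficiency lost. Theorem \ref{thm:dominate} applies with $\sigma_1=\hat\sigma$ and $\mu=3\hat\sigma$, for any consistent estimate $\hat\sigma$.

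\end{document}
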